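\documentclass[12pt]{article}

\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,csquotes}
\usepackage[authoryear,round]{natbib}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\lex}{\mathrm{lex}}
\newcommand{\sgn}{\operatorname{sgn}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Borel stationary social welfare functions on ergodic utility streams: welfare is either predictable or exponentially discounted}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

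\begin{abstract}
We determine what stationarity implies for discounting when continuity, separability and monotonicity are all dropped.
Let $W$ be a Borel stationary social welfare function, and let utilities follow an ergodic process.
Then either social welfare is a function of the past, or, almost surely, the effect of the generations after date $n$ vanishes exponentially in $n$, uniformly over continuations whose rank is not extreme.
In the rank scale, the discount rate is exactly the information that the present utility carries about social welfare, given the past.
Finitely anonymous functions always fall in the first case.
For independent and identically distributed utilities, we classify all Borel stationary social welfare functions up to null sets.
For two equally likely utility levels, we find the least discount rate compatible with a given sensitivity to the present.
Finally, we construct a stationary, strongly Paretian function that is strongly anonymous at every convergent stream.

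\noindent \emph{Keywords:} \texttt{Anonymity,}\; \texttt{Discounting,}\; \texttt{Mutual Information,}\; \texttt{Social Welfare Function,}\; \texttt{Stationarity.}

\noindent \emph{Journal of Economic Literature} Classification Numbers:
\texttt{D63,}\; \texttt{D71,}\; \texttt{D90.}
\end{abstract}

\section{Introduction}

This paper asks whether a stationary social welfare function (SWF) has to discount the future.
\citet{Koopmans} and \citet{KDW} derived impatience and time perspective from stationarity together with continuity and other postulates.
\citet{ABM} describe the mechanism as the intuition that

\medskip
\enquote{less sensitivity remains for the continuation of the stream if sensitivity for the interests of the present is combined with stationarity.}
\medskip

\noindent
Under a weak continuity condition, they prove that no monotone stationary SWF satisfies finite anonymity and restricted dominance.
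\citet{DLR} show, with a lexicographic count of the generations below rational thresholds, that this fails once the continuity condition is removed.
Their example suggests that discounting may be a product of continuity, and leaves open what stationarity does by itself.

We answer this for Borel SWFs on random streams.
Let utilities be drawn from an ergodic process, and consider the conditional mutual information
\[
h=I\bigl(x_1;\,W(x_1,x_2,\ldots)\mid x_0,x_{-1},\ldots\bigr).
\]
This is an ordinal measure of sensitivity to the present.
Proposition \ref{P1} shows that, for every Borel stationary $W$, it is also the discount rate.
If $h=0$, social welfare is almost surely determined before the first generation is born.
If $h>0$, then almost surely a change of continuation after date $n$, among continuations of non-extreme rank, moves welfare by at most $e^{-n(h-o(1))}$.
This holds in every Borel representation of the preferences, and the exponent is exact in the rank scale.
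For discounted utilitarianism with discount factor $\delta$ and independent uniform utilities, $h=\log(1/\delta)$.
A positive $h$ also forces strict impatience between two blocks of generations.
Hence every Borel stationary SWF that is finitely anonymous has predictable welfare under every ergodic process.

Three further results complete the picture.
First, for independent and identically distributed (i.i.d.) utilities, Proposition \ref{P2} classifies the Borel stationary SWFs up to null sets.
Second, for two equally likely utility levels, Proposition \ref{P3} solves the trade-off in the quotation above.
It identifies the SWF that discounts least for a given sensitivity to the present, and this SWF is not discounted utilitarian.
Third, Proposition \ref{P4} shows that discounting can be avoided where streams settle down.
There is a Borel stationary SWF that satisfies the full Strong Pareto axiom and is strongly anonymous at every convergent stream.

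Without continuity, \citet{BasuMitra} showed that a Paretian SWF cannot be anonymous, and \citet{BanerjeeMitra} showed that it must be impatient at some streams.
These results give no rate.
\citet{Zame} used random streams to study the measurability of equitable orders.

The closest mathematical work lies outside economics.
The number $h$ is a form of the fibred entropy in the invariance principle of \citet{Ledrappier} and \citet{AvilaViana}.
\citet[Theorem F]{Malicet} uses that entropy to prove local exponential contraction for random circle homeomorphisms.
\citet{BOS} do so for i.i.d.\ interval maps that need not be invertible.
Lemma \ref{L2} and Claim \ref{C1} below follow their method.
The recursion in Proposition \ref{P2} is the posterior matching scheme of \citet{SF}, who show under regularity conditions that it communicates over a memoryless channel at any rate below the mutual information.
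Compared with these results, Proposition \ref{P1} allows discontinuous maps, dependent utilities and infinite entropy together.
It also replaces local contraction by an almost sure estimate that is uniform over continuations and has a matching lower bound.

Section \ref{sec:2} sets out the model.
Section \ref{sec:3} proves the discounting theorem, Section \ref{sec:4} gives the classification and the trade-off, and Section \ref{sec:5} treats convergent streams.
Section \ref{sec:6} concludes.

\section{Framework and definitions}\label{sec:2}

Utilities lie in $Y=[0,1]$, and streams lie in $X=Y^{\N}$, which carries the product Borel $\sigma$-algebra.
We write $y\ge z$ for coordinatewise dominance, and $y>z$ if in addition $y\ne z$.
A \emph{block} is a finite sequence $u$ of utilities, and $(u,y)$ is the stream in which $u$ is followed by $y$.
We put $y|n=(y_1,\ldots,y_n)$ and ${}_ty=(y_t,y_{t+1},\ldots)$.
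The closed interval with endpoints $p$ and $q$, in either order, is $\langle p,q\rangle$.
Logarithms are natural, and $\KL(\alpha\|\beta)$ is the relative entropy of $\alpha$ with respect to $\beta$.
It is infinite unless $\alpha\ll\beta$.
An SWF is a map $W:X\to\R$.

\begin{definition}[Stationarity]
$W$ is stationary if, for every $a\in Y$ and $y,z\in X$,
\[
W(a,y)\ge W(a,z)\quad\Longleftrightarrow\quad W(y)\ge W(z).
\]
\end{definition}

\noindent Equivalently, each block $u$ has a strictly increasing map $T_u:W(X)\to W(X)$ such that $W(u,y)=T_u(W(y))$.

\begin{definition}[Anonymity]
$W$ is finitely anonymous if permuting finitely many coordinates of a stream never changes its value.
It is strongly anonymous at $y$ if every permutation of the coordinates of $y$ has the value $W(y)$.
\end{definition}

\begin{definition}[Dominance]
$W$ satisfies weak dominance if $W(y)>W(z)$ whenever $y>z$ and the two streams differ in one coordinate.
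It satisfies Strong Pareto if $W(y)>W(z)$ whenever $y>z$.
\end{definition}

\begin{definition}[Source]
A source is a shift-invariant ergodic Borel probability $\PP$ on $Y^{\Z}$.
Its coordinates are denoted by $x_t$, $t\in\Z$.
The source is noisy if $x_1$ is not almost surely a measurable function of $(x_t)_{t\neq1}$.
\end{definition}

\noindent
Non-constant i.i.d.\ sources are noisy, as are finite Markov chains with at least two states and positive transition probabilities.

Fix a source and a Borel SWF $W$.
Let $\F_t=\sigma(x_s:s\le t)$, and let $w_t=W({}_tx)$ be social welfare as seen from date $t$.
For $n\ge t-1$, let $\nu_t^n$ be the conditional law of $w_t$ given $\F_n$, with versions chosen compatibly with the shift.
We abbreviate $\nu_t=\nu_t^{t-1}$.
Thus $\nu_t$ is the forecast of $w_t$ just before generation $t$ is observed, and $\nu_t^t$ is the forecast just after.

\begin{definition}[Predictability and information]
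Welfare is predictable if $w_1$ is almost surely equal to an $\F_0$-measurable variable.
The information of the present is
\[
h=I(x_1;w_1\mid\F_0)=\E\,\KL(\nu_1^1\|\nu_1)\in[0,\infty].
\]
\end{definition}

\begin{definition}[Rank]
The rank of $y\in X$ after date $n$ is
\[
R_n(y)=\nu_{n+1}\bigl((-\infty,W(y)]\bigr).
\]
We write $R=R_0$.
For $0<\eta<\frac13$, the set of $\eta$-ordinary continuations after date $n$ is
\[
C_n(\eta)=\{y\in X:\eta\le R_n(y)\le1-\eta\}.
\]
\end{definition}

\noindent
Given the source, $h$, $R_n$ and $C_n(\eta)$ depend only on the order that $W$ represents.
If $W(z)>W(y)$, then $R(z)-R(y)$ is the probability, given the past, that a random rival stream beats $y$ but does not beat $z$.
An ordinary continuation need not look like a draw from the source, since only its rank matters.

\section{A discounting theorem}\label{sec:3}

We begin with two lemmas.
The first describes how stationarity links the forecasts made about different dates.

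\begin{lemma}\label{L1}
Let $W$ be Borel and stationary. The following hold almost surely.
\begin{enumerate}
\item[(a)] For $t\le m\le n+1$ and $u=(x_t,\ldots,x_{m-1})$, the measure $\nu_t^n$ is the image of $\nu_m^n$ under $T_u$. In particular,
\[
\nu_t^n\langle W(u,y),W(u,z)\rangle=\nu_m^n\langle W(y),W(z)\rangle\qquad\text{for all }y,z\in X,
\]
and likewise for half-lines.
\item[(b)] For each $m$, the measures $\nu_m^n$ converge weakly to the point mass at $w_m$ as $n\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K$ be the conditional law of ${}_mx$ given $\F_n$.
Since $u$ is $\F_n$-measurable, $\nu_m^n$ and $\nu_t^n$ are the images of $K$ under $W$ and $W(u,\cdot)=T_u\circ W$, respectively.
This gives (a).%
\footnote{We regard these laws as measures on $W(X)$ with its relative Borel sets. A strictly increasing map on a subset of $\R$ is a Borel isomorphism onto its image, so $T_u$ also preserves likelihood ratios.}
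For (b), apply L\'evy's martingale convergence theorem to the events $\{w_m\le q\}$, $q\in\Q$.
\end{proof}

Let $\mathcal J$ be the family of bounded open intervals with rational endpoints.

\begin{lemma}\label{L2}
Let $\alpha$ and $\beta$ be Borel probabilities on $\R$.
\begin{enumerate}
\item[(a)] For $\alpha$-almost every $w$ there is $K<\infty$ such that every bounded interval $J\ni w$ with $\alpha(J)$ small enough, whether compact or in $\mathcal J$, has length at most $K\alpha(J)$.
\item[(b)] For $\rho>0$ let
\[
g_\rho(w)=\inf\Bigl\{\log\frac{\alpha(J)}{\beta(J)}:\ w\in J\in\mathcal J,\ \alpha(J)<\rho\Bigr\},
\]
with $\inf\emptyset=\infty$.
Then $\int g_\rho^-\,d\alpha\le2$ and $\lim_{\rho\downarrow0}\int g_\rho\,d\alpha\ge\KL(\alpha\|\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A finite family of intervals has a subfamily with the same union that covers no point more than twice.
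Summing over such a subfamily and passing to countable unions, we get
\begin{equation}\label{eq:max}
\alpha\Bigl(\bigcup\{J\in\mathcal J:\alpha(J)\le\lambda\beta(J)\}\Bigr)\le2\lambda\qquad(\lambda>0).
\end{equation}
So for $\alpha$-almost every $w$ there is $\lambda>0$ such that $\alpha(J)>\lambda\beta(J)$ whenever $w\in J\in\mathcal J$.
In particular, $g_\rho$ is defined almost everywhere.
The weak inequality extends to compact intervals, which are decreasing intersections of members of $\mathcal J$.
Taking for $\beta$ the standard normal law, whose density is bounded away from zero near $w$, gives (a).

By \eqref{eq:max}, $\alpha\{g_\rho<-s\}\le2e^{-s}$ for $s>0$, so $\int g_\rho^-\,d\alpha\le2$.
Let $\varphi=d\alpha/d(\alpha+\beta)$ and $f=\varphi/(1-\varphi)$, so that $\int\log f\,d\alpha=\KL(\alpha\|\beta)$.
On the line, Lebesgue's differentiation theorem holds for every finite measure and for all intervals containing the point.
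Hence, for $\alpha$-almost every $w$, the ratio $\alpha(J)/\beta(J)$ tends to $f(w)$ as the length of $J\ni w$ tends to zero.
By (a), the same limit holds as $\alpha(J)\to0$.
Thus $g_\rho$ increases, as $\rho\downarrow0$, to a limit that is at least $\log f$.
Monotone convergence finishes the proof.
\end{proof}

\begin{proposition}\label{P1}
Let $W$ be a Borel stationary SWF and let $\PP$ be a source.
Welfare is predictable if and only if $h=0$.
If $h>0$, then the following hold.
\begin{enumerate}
\item[(i)] Almost surely, $\nu_1$ has no atoms.
\item[(ii)] Almost surely, for every $\eta\in(0,\frac13)$,
\[
\limsup_{n\to\infty}\frac1n\log\sup_{y\in C_n(\eta)}\bigl|W(x|n,y)-W({}_1x)\bigr|\le-h.
\]
\item[(iii)] Almost surely, for every $\eta\in(0,\frac13)$ and all sequences $y^n,z^n\in C_n(\eta)$ with $R_n(z^n)-R_n(y^n)\ge\eta$,
\[
\lim_{n\to\infty}\frac1n\log\bigl(R(x|n,z^n)-R(x|n,y^n)\bigr)=-h.
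\]
\item[(iv)] There are blocks $u,u'$ of equal length and a non-empty set $Z\subseteq X$, closed under prefixing by $u$ and by $u'$, such that
\[
W(u',y)>W(u,z)\qquad\text{for all }y,z\in Z.
\]
In particular, $W(u',u,y)>W(u,u',y)$ for every $y\in Z$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first settle the case $h=0$, and then prove (i)--(iv).

\medskip
\noindent\textbf{Predictability.}
If welfare is predictable, then $\nu_1^1$ and $\nu_1$ both equal the point mass at $w_1$, so $h=0$.
Conversely, let $h=0$.
Then $\nu_t^t=\nu_t$ almost surely for every $t$.
Taking images under $T_{x|(t-1)}$ gives $\nu_1^t=\nu_1^{t-1}$ for every $t\ge1$.
By Lemma \ref{L1}(b), $\nu_1$ is the point mass at $w_1$, so welfare is predictable.
From now on, $h>0$.

\medskip
\noindent\textbf{Absence of atoms.}
Suppose that $\nu_1$ has an atom with positive probability.
Every atom is the $r$-quantile $\xi_r$ of $\nu_1$ for some rational $r\in(0,1)$, and $\xi_r$ is $\F_0$-measurable.
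So some event $\{w_1=\xi_r\}$ has positive probability.
On this event, Lemma \ref{L1}(a) and L\'evy's theorem give
\[
\nu_{n+1}(\{w_{n+1}\})=\nu_1^n(\{w_1\})=\PP(w_1=\xi_r\mid\F_n)\longrightarrow1.
\]
By the ergodic theorem, the averages of the left side converge almost surely to $\E\,\nu_1(\{w_1\})$.
This expectation therefore equals $1$.
So welfare is predictable, which contradicts $h>0$.
This proves (i), and the same statement for every $\nu_t$.

\medskip
\noindent\textbf{The upper bound.}
Fix $0<h'<h$.
Let $G_\rho$ be the function $g_\rho$ of Lemma \ref{L2} for $(\alpha,\beta)=(\nu_1^1,\nu_1)$, evaluated at $w_1$.
Conditioning on $\F_1$, Lemma \ref{L2}(b) and monotone convergence give $\E G_\rho^-\le2$ and $\lim_{\rho\downarrow0}\E G_\rho\ge h$.
Choose $\rho>0$ and $M<\infty$ such that the integrable variable $\gamma_1=\min\{G_\rho,M\}$ has mean greater than $h'$.
Let $\gamma_t$ be its shift to date $t$.
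Approximating compact intervals from outside, we see that every compact interval $J\ni w_t$ satisfies
\begin{equation}\label{eq:step}
\nu_t^t(J)<\rho\quad\Longrightarrow\quad\nu_t(J)\le e^{-\gamma_t}\nu_t^t(J).
\end{equation}
By the ergodic theorem for the inverse shift,
\[
B_m=\inf_{t\le m}\sum_{s=t}^{m-1}(\gamma_s-h')
\]
is almost surely finite.
The empty sum is included, so $B_m\le0$.

\begin{claim}\label{C1}
Almost surely, for all $m\ge1$ and $v\in X$,
\[
\nu_m\langle W(v),w_m\rangle<\rho e^{B_m}
\quad\Longrightarrow\quad
\nu_1\langle W(x|(m-1),v),w_1\rangle<\rho e^{-(m-1)h'}.
\]
\end{claim}

\begin{proof}
For $t\le m$, put $J_t=\langle W(x_t,\ldots,x_{m-1},v),w_t\rangle$ and $d_t=\nu_t(J_t)$.
We show by downward induction that
\[
d_t\le d_m\exp\Bigl(-\sum_{s=t}^{m-1}\gamma_s\Bigr)<\rho e^{-(m-t)h'}.
\]
The second inequality follows from the hypothesis and the definition of $B_m$.
The first is trivial for $t=m$.
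If it holds at $t$, then $\nu_{t-1}^{t-1}(J_{t-1})=d_t<\rho$ by Lemma \ref{L1}(a).
Hence $d_{t-1}\le e^{-\gamma_{t-1}}d_t$ by \eqref{eq:step}.
\end{proof}

Claim \ref{C1} applies only to continuations whose value is already close to that of the true one.
We now show that all ordinary continuations after date $n$ enter its range together, at a date $n-o(n)$.
Fix $\eta$, and for $n\ge m$ let
\[
\varepsilon_{m,n}=\inf\bigl\{\varepsilon>0:\nu_m^n([w_m-\varepsilon,w_m+\varepsilon])>1-\eta\bigr\}.
\]
By Lemma \ref{L1}(b), $\varepsilon_{m,n}\to0$ as $n\to\infty$.
If $y\in C_n(\eta)$, then by Lemma \ref{L1}(a) each closed half-line with endpoint $W(x_m,\ldots,x_n,y)$ has $\nu_m^n$-mass at least $\eta$.
Therefore
\begin{equation}\label{eq:enter}
|W(x_m,\ldots,x_n,y)-w_m|\le\varepsilon_{m,n}\qquad\text{for all }y\in C_n(\eta).
\end{equation}
Since $\nu_m$ has no atoms, there is a constant $L\in\N$ such that the event
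\[
E_m=\bigl\{\nu_m([w_m-\varepsilon_{m,n},w_m+\varepsilon_{m,n}])<\rho e^{B_m}\text{ for all }n\ge m+L\bigr\}
\]
has positive probability.
The events $E_m$ are shifts of one another, so almost surely the dates at which they occur have a positive limiting frequency.
Hence the last such date $m(n)\le n-L$ satisfies $m(n)/n\to1$.
By \eqref{eq:enter}, Claim \ref{C1} applies with $m=m(n)$ and $v=(x_m,\ldots,x_n,y)$ for every $y\in C_n(\eta)$.
Letting $h'\uparrow h$ and $\eta\downarrow0$ along sequences, we find that almost surely, for every $\eta$,
\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}\frac1n\log\sup_{y\in C_n(\eta)}\nu_1\langle W(x|n,y),w_1\rangle\le-h.
\end{equation}
Lemma \ref{L2}(a), with $\alpha=\nu_1$ and $w=w_1$, turns \eqref{eq:upper} into (ii).

For sequences as in (iii), put $I_n=\langle W(x|n,y^n),W(x|n,z^n)\rangle$.
By (i), the difference of ranks in (iii) equals $\nu_1(I_n)$.
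The interval $I_n$ is covered by two of the intervals in \eqref{eq:upper}, so $\limsup\frac1n\log\nu_1(I_n)\le-h$.
This proves (iii) when $h=\infty$.

\medskip
\noindent\textbf{The lower bound.}
Let $h<\infty$.
Then $\nu_t^t\ll\nu_t$ almost surely.
Using jointly measurable densities, put
\[
i_t=\log\frac{d\nu_t^t}{d\nu_t}(w_t).
\]
These variables are shifts of one integrable variable with mean $h$.
The map $T_{x|(t-1)}$ sends $\nu_t^t$ to $\nu_1^t$, $\nu_t$ to $\nu_1^{t-1}$, and $w_t$ to $w_1$.
So $\nu_1^t\ll\nu_1^{t-1}$, and the density at $w_1$ is almost surely $e^{i_t}$.
Consequently $\Lambda_n=d\nu_1^n/d\nu_1$ exists, and the ergodic theorem gives
\[
\frac1n\log\Lambda_n(w_1)=\frac1n\sum_{t=1}^ni_t\longrightarrow h.
\]
Fix $h''>h$.
Almost surely, only finitely many of the events $A_n=\{\Lambda_n(w_1)>e^{nh''}\}$ occur.
For each $N$, L\'evy's theorem bounds $\limsup_n\PP(A_n\mid\F_n)$ by the indicator of $\bigcup_{k\ge N}A_k$.
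Hence
\[
\nu_1^n\{\Lambda_n>e^{nh''}\}=\PP(A_n\mid\F_n)\longrightarrow0
\]
outside a null set that does not depend on the continuations.
By Lemma \ref{L1}(a),
\[
\eta\le\nu_1^n(I_n)\le e^{nh''}\nu_1(I_n)+\nu_1^n\{\Lambda_n>e^{nh''}\}.
\]
So $\liminf\frac1n\log\nu_1(I_n)\ge-h''$.
Letting $h''\downarrow h$ along a sequence proves (iii).

\medskip
\noindent\textbf{Impatience.}
By (i) and countable additivity, there are rationals $p<q$ and $\eta\in(0,\frac13)$ such that
\[
\eta\le\nu_1((-\infty,p])<\nu_1((-\infty,q])\le1-\eta
\]
with positive probability.
In particular, $\PP(p<w_1<q)>0$.
Let $Z=\{y:p\le W(y)\le q\}$.
By ergodicity, almost surely $Z\subseteq C_n(\eta)$ for infinitely many $n$.
Along these dates, (ii) gives $W(x|n,y)\to w_1$ uniformly in $y\in Z$.

The law of $w_1$ has no atoms, so we can choose two realizations with this property whose values of $w_1$ are distinct points of $(p,q)$.
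Let $c$ lie strictly between these values.
Suitable initial blocks $u,u'$ of the two realizations then satisfy
\[
p\le W(u,y)<c<W(u',y)\le q\qquad\text{for all }y\in Z.
\]
Thus $Z$ is closed under both prefixes.
The inequalities therefore survive when $u$ and $u'$ are replaced by repetitions of themselves, and we choose repetitions of equal length.
This proves (iv).
\end{proof}

\begin{corollary}\label{Cor}
Let $W$ be a Borel stationary SWF.
\begin{enumerate}
\item[(a)] If $W$ is finitely anonymous, then welfare is predictable under every source.
\item[(b)] If $W$ satisfies weak dominance, then $h>0$ under every noisy source.
\item[(c)] Suppose that the source is i.i.d.\ and that $w_1$ is not almost surely constant.
Then $h>0$, and almost surely, for all $y,z\in X$ with $0<R(y)<R(z)<1$,
\[
\frac1n\log\bigl(R(x|n,z)-R(x|n,y)\bigr)\longrightarrow-h.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
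Part (a) holds because (iv) contradicts finite anonymity.
For (b), weak dominance gives
\[
x_1=\sup\{a\in\Q\cap Y:W(a,{}_2x)\le w_1\}.
\]
If welfare were predictable, this would express $x_1$ through the other coordinates.
For (c), $w_1$ is independent of $\F_0$, so it is predictable only if it is almost surely constant.
Moreover, $R_n=R$ for all $n$, so (iii) applies to constant sequences of continuations.
\end{proof}

\begin{remark}
Let the $x_t$ be independent and uniform, and let $W(y)=\sum_t\delta^{t-1}y_t$ with $0<\delta<1$.
Then $w_1=x_1+\delta w_2$ has a bounded density with bounded support, so its differential entropy $H$ is finite.
Hence $h=H(w_1)-H(\delta w_2)=\log(1/\delta)$, the usual discount rate.
Stationarity cannot be dropped from Proposition \ref{P1}: under $\sum_tt^{-2}y_t$, the effect of changing one generation decays only polynomially when the change is postponed.
\end{remark}

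\begin{remark}
Under any source, the number of generations below a given threshold is either almost surely zero or almost surely infinite.
So the SWF of \citet{DLR} is almost surely constant.
For i.i.d.\ sources the same is true of every Borel finitely anonymous SWF, by the Hewitt--Savage zero--one law.
For general sources, however, \enquote{predictable} cannot be replaced by \enquote{constant} in Corollary \ref{Cor}(a).
Take
\[
W(y)=\arctan\,\liminf_{n\to\infty}\sum_{t\le n}\bigl(y_t-\tfrac12\bigr),
\qquad
x_t=\tfrac12(1+\zeta_t-\zeta_{t+1}),
\]
where $\arctan(\pm\infty)=\pm\pi/2$ and the $\zeta_t$ are independent and uniform on $[0,1]$.
Then $W$ is Borel, stationary and finitely anonymous, and $w_1=\arctan\frac12(\zeta_1-1)$ almost surely.
\end{remark}

\section{A classification}\label{sec:4}

In this section the $x_t$ are i.i.d.\ with law $\mu$, so the rank function $R$ is not random.
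An SWF is \emph{non-degenerate} if it is not almost surely constant.
Two SWFs are \emph{equivalent} if their rank functions agree $\mu^{\N}$-almost everywhere.

\begin{definition}[Kernel]
A kernel is a Borel map $(a,r)\mapsto F_a(r)$ on $Y\times[0,1]$ such that each $F_a$ is continuous and non-decreasing, with $F_a(0)=0$ and $F_a(1)=1$, and
\[
\int F_a(r)\,d\mu(a)=r,\qquad\mu\{a:F_a(r)\ne r\}>0\qquad\text{for all }r\in(0,1).
\]
Kernels that agree for $\mu$-almost every $a$ are identified.
\end{definition}

\noindent
We also write $F_a$ for the probability with distribution function $F_a$, and $\mathrm{Leb}$ for the uniform law on $[0,1]$.
Given a kernel, define
\[
M_n(r;y)=F_{y_n}\circ\cdots\circ F_{y_1}(r),
\qquad
V_F(y)=\sup\{r\in[0,1]:M_n(r;y)\to0\}.
\]
The set in braces is an interval containing $0$.
So the supremum can be taken over rationals, and $V_F$ is Borel.

\begin{proposition}\label{P2}
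For an i.i.d.\ source, the formula
\[
F_a(r)=\PP\bigl(R(a,{}_2x)\le r\bigr)
\]
defines a bijection from the equivalence classes of non-degenerate Borel stationary SWFs onto the kernels.
The rank function is recovered as $R=V_F$ almost everywhere, and
\[
h=\int\KL(F_a\|\mathrm{Leb})\,d\mu(a).
\]
\end{proposition}

\begin{proof}
We construct the correspondence in both directions.

\medskip
\noindent\textbf{From a kernel to an SWF.}
For fixed $r$, the sequence $M_n=M_n(r;{}_1x)$ is a martingale with values in $[0,1]$.
The function $\psi(r)=\int(F_a(r)-r)^2\,d\mu(a)$ is continuous, and positive on $(0,1)$.
Also
\[
\sum_n\E\psi(M_n)=\sum_n\E(M_{n+1}-M_n)^2\le1.
\]
So the almost sure limit of $M_n$ is $0$ or $1$, and it is $1$ with probability $r$.
It follows that $V=V_F$ is uniformly distributed.

If $r<V(a,y)$, then $F_a(r)\le V(y)$.
If $r>V(a,y)$, then $F_a(r)\ge V(y)$.
Since $F_a$ is continuous and fixes $0$ and $1$,
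\begin{equation}\label{eq:rec}
F_a(V(a,y))=V(y)\qquad\text{for all }a\in Y,\ y\in X.
\end{equation}
If every $F_a$ is strictly increasing, this shows that $V$ is stationary.

In general, we modify $V$ on a null set.
Let $Q_a(s)=\max\{r:F_a(r)=s\}$, which is Borel in $(a,s)$ and strictly increasing in $s$.
For each $a$, the set $F_a^{-1}(s)$ is a singleton for all but countably many $s$.
So \eqref{eq:rec} gives $V(a,y)=Q_a(V(y))$ for almost every $y$.
Let $X_0$ be the set of $y$ such that $V({}_ty)=Q_{y_t}(V({}_{t+1}y))$ for all large $t$.
On $X_0$ put
\[
W(y)=Q_{y_1}\circ\cdots\circ Q_{y_n}\bigl(V({}_{n+1}y)\bigr),
\]
which is independent of $n$ for large $n$.
Off $X_0$ put $W=-1$.
Prefixes do not affect membership in $X_0$, and $W(a,y)=Q_a(W(y))$ for $y\in X_0$.
Thus $W$ is Borel and stationary on all of $X$.
Both $W$ and its rank function equal $V$ almost everywhere.
Its kernel is $F$, because $Q_a$ sends the uniform law to $F_a$.

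\medskip
\noindent\textbf{From an SWF to a kernel.}
Let $W$ be non-degenerate, Borel and stationary.
By Corollary \ref{Cor}(c) and Proposition \ref{P1}(i), the law $\nu$ of $w_1$ has no atoms, so $R({}_1x)$ is uniform.
Let $N$ be the union of the non-trivial closed intervals on which the distribution function of $\nu$ is constant.
Then $\nu(N)=0$, so $w_1$ and $R({}_1x)$ determine each other almost surely.
This gives the formula for $h$.

For $\mu$-almost every $a$, we have $W(a,y)\notin N$ for almost every $y$.
For such $a$ and $y$, stationarity gives
\begin{equation}\label{eq:rank}
F_a(R(a,y))=\PP\bigl(W(a,{}_2x)\le W(a,y)\bigr)=R(y).
\end{equation}
Since $R({}_2x)$ has no atoms, neither has $R(a,{}_2x)$.
So $F_a$ is continuous and $F_a(0)=0$.
For the remaining $a$, replace $F_a$ by the identity.
The equation $\int F_a(r)\,d\mu(a)=r$ holds because $R({}_1x)$ is uniform.
Suppose that $F_a(r)=r$ for almost every $a$.
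Then by \eqref{eq:rank}, $R({}_1x)\le r$ almost surely implies $R({}_2x)\le r$.
The event $\{R({}_1x)\le r\}$ is thus invariant and has probability $r$, so $r\in\{0,1\}$.
Hence $F$ is a kernel.
By Fubini's theorem, equivalent SWFs have the same kernel.

\medskip
\noindent\textbf{Uniqueness.}
Iterating \eqref{eq:rank} gives $M_n(R({}_1x);{}_1x)=R({}_{n+1}x)$ almost surely.
By ergodicity, the right side is infinitely often below $\frac12$ and infinitely often above $\frac12$.
Almost surely, for every rational $r$, the sequence $M_n(r;{}_1x)$ tends to $0$ or $1$.
By monotonicity in $r$, the limit is $0$ if $r<R({}_1x)$ and $1$ if $r>R({}_1x)$.
So $R=V_F$ almost everywhere.
\end{proof}

The classification reduces the choice of a stationary SWF to the choice of a kernel.
We use it to solve the trade-off between the present and the future when $x_t$ equals $0$ or $1$ with equal probabilities.
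Define the \emph{sensitivity to the present} by
\[
s(W)=\E\bigl[R(1,{}_2x)-R(0,{}_2x)\bigr].
\]
If $W$ is monotone, this is the probability that the present generation decides the comparison with an independent rival stream.
For $\lambda\ne0$ and $a\in Y$, let $F_a^\lambda$ be the distribution function on $[0,1]$ with density
\[
f_a^\lambda(r)=1+(2a-1)\tanh\bigl(\lambda(r-\tfrac12)\bigr).
\]

\begin{proposition}\label{P3}
Let the source be i.i.d.\ with $\mu(\{0\})=\mu(\{1\})=\frac12$, and let $0<\sigma<\frac12$.
Among the Borel stationary SWFs with $s(W)\ge\sigma$, exactly one equivalence class minimizes $h$.
Its kernel is $F^\lambda$, where $\lambda>0$ is the unique solution of
\begin{equation}\label{eq:sigma}
2\int_0^1(r-\tfrac12)\tanh\bigl(\lambda(r-\tfrac12)\bigr)\,dr=\sigma.
\end{equation}
The class contains an SWF that satisfies Strong Pareto on all of $X$, and it contains no discounted utilitarian SWF.
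Moreover, every Borel stationary SWF satisfies
\[
h\ge\tfrac32\,s(W)^2
\]
under this source, and the constant $\frac32$ is best possible.
\end{proposition}

\begin{proof}
A degenerate SWF has $s(W)=h=0$, so we consider a non-degenerate $W$ with kernel $F$.

\medskip
\noindent\textbf{Optimality.}
For $a\in\{0,1\}$,
\[
\log f_a^\lambda(r)=\lambda(2a-1)(r-\tfrac12)-\log\cosh\bigl(\lambda(r-\tfrac12)\bigr).
\]
The rank $R({}_1x)$ is uniform, and $\E[(2x_1-1)(R({}_1x)-\frac12)]=s(W)/2$.
So the formula for $h$ in Proposition \ref{P2} becomes
\begin{equation}\label{eq:gibbs}
h=\frac\lambda2\,s(W)-\int_0^1\log\cosh\bigl(\lambda(r-\tfrac12)\bigr)\,dr+\frac12\sum_{a\in\{0,1\}}\KL(F_a\|F_a^\lambda).
\end{equation}
The family $F^\lambda$ is a kernel, and the sensitivity of the corresponding SWFs is the left side of \eqref{eq:sigma}.
That expression increases strictly and continuously from $0$ to $\frac12$ on $\lambda>0$.
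With $\lambda$ chosen by \eqref{eq:sigma}, identity \eqref{eq:gibbs} shows that $h$ is minimized exactly when $F=F^\lambda$.

Since $\log\cosh\theta\le\theta^2/2$, identity \eqref{eq:gibbs} also gives $h\ge\lambda s(W)/2-\lambda^2/24$ for every $\lambda$.
Taking $\lambda=6s(W)$ yields $h\ge\frac32s(W)^2$.
For the kernel $F^\lambda$, the sensitivity is asymptotic to $\lambda/6$ and $h$ is asymptotic to $\lambda^2/24$ as $\lambda\downarrow0$.
So the constant cannot be raised.

\medskip
\noindent\textbf{Strong Pareto.}
Let $\lambda>0$ and $V=V_{F^\lambda}$.
Each $F_a^\lambda$ is an increasing homeomorphism of $[0,1]$.
By \eqref{eq:rec}, $V$ is stationary, and prefixes preserve each of the sets $\{V=0\}$, $\{0<V<1\}$ and $\{V=1\}$.
For $0<r<1$, the number $F_a^\lambda(r)$ is strictly decreasing in $a$, so $y\ge z$ implies $V(y)\ge V(z)$.

Suppose that $y>z$ and $V(y)=V(z)=r\in(0,1)$.
If $n$ is the first date at which the streams differ, then \eqref{eq:rec} gives
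\[
V({}_{n+1}y)=M_n(r;y)<M_n(r;z)=V({}_{n+1}z),
\]
which contradicts ${}_{n+1}y\ge{}_{n+1}z$.
So Strong Pareto can fail only within $\{V=0\}$ or within $\{V=1\}$.
Let $D(y)=\sum_t2^{-t}y_t$.
Replace $V$ by $D-2$ on the first of these null sets and by $D+2$ on the second.
The resulting SWF is Borel, stationary, strongly Paretian and equivalent to $V$.

\medskip
\noindent\textbf{Discounted utilitarianism.}
On $\{0,1\}^{\N}$, a discounted utilitarian SWF with positive sensitivity is an increasing affine transform of $\sum_t\delta^{t-1}y_t$ for some $\delta\in(0,1)$.
This sum is less than $1$ with positive probability, but never when $y_1=1$.
So its $F_1$ vanishes near $0$, whereas $F_1^\lambda$ is strictly increasing.
\end{proof}

\section{An example}\label{sec:5}

By Corollary \ref{Cor}(b), a Borel stationary SWF that satisfies Strong Pareto discounts under every noisy source.
We now show that it can still be impartial at all convergent streams.
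The construction takes the threshold counts of \citet{DLR}, applies them on both sides of the limit, and stops counting as soon as a threshold detects oscillation.

\begin{proposition}\label{P4}
There is a Borel stationary SWF that satisfies Strong Pareto on $X$ and is strongly anonymous at every convergent stream.
\end{proposition}

\begin{proof}
List the rationals in $(0,1)$ as $q_1,q_2,\ldots$.
Let $\underline y$ and $\overline y$ be the lower and upper limits of the stream $y$.
Define the integers
\[
n_k(y)=
\begin{cases}
|\{t:y_t>q_k\}| & \text{if }\overline y<q_k,\\
-|\{t:y_t<q_k\}| & \text{if }\underline y>q_k,\\
0 & \text{otherwise},
\end{cases}
\]
and the triples
\[
c_k(y)=\bigl(\sgn(\underline y-q_k),\ \sgn(\overline y-q_k),\ n_k(y)\bigr).
\]
Let $\kappa(y)$ be the first $k$ at which the two signs differ.
Thus $\kappa(y)=\infty$ exactly when $y$ converges.

The profile $\Pi(y)\in\Z^{\N}$ lists the entries of $c_1(y),c_2(y),\ldots$, through stage $\kappa(y)$.
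If $\kappa(y)$ is finite, it continues with $\lfloor2^jD(y)\rfloor$ for $j=1,2,\ldots$, where $D(y)=\sum_t2^{-t}y_t$.
Put $W=\Phi\circ\Pi$, where $\Phi$ is the Borel representation of the lexicographic order given in the appendix.
Two streams are therefore compared by their triples.
If these agree through stage $\kappa(y)<\infty$, then both streams stop at that stage and are compared by $D$.

\medskip
\noindent\textbf{Stationarity.}
A common prefix $a$ changes no sign and no stopping stage.
If the signs of two streams agree at stage $k$, the prefix adds the same integer to their counts $n_k$.
It sends $D$ to $(a+D)/2$.
So every comparison is preserved.

\medskip
\noindent\textbf{Strong Pareto.}
Let $y>z$.
Each sign for $y$ is at least the corresponding sign for $z$.
When the signs at stage $k$ agree, $n_k(y)\ge n_k(z)$.
Also $D(y)>D(z)$.
Hence $W(y)>W(z)$, unless both streams converge and all their triples agree.
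In that case they have the same limit $b$.
Choose $t$ with $y_t>z_t$, and choose $q_k\in(z_t,y_t)$ with $q_k\ne b$.
Then $n_k(y)>n_k(z)$, a contradiction.

\medskip
\noindent\textbf{Strong anonymity.}
The profile of a convergent stream consists only of triples, and no permutation changes these.
\end{proof}

\begin{remark}
This SWF also shows that Proposition \ref{P1}(ii) cannot be extended to all continuations, even under Strong Pareto.
For independent uniform utilities, the first triple of ${}_1x$ is almost surely $(-1,1,0)$.
So $W$ is equivalent to $D$, and $h=\log2$.
But the first two signs of $(x|n,0,0,\ldots)$ are $(-1,-1)$ for every $n$.
By the formula for $\Phi$, the value of this stream stays a fixed distance below $W({}_1x)$.
\end{remark}

\section{Conclusion}\label{sec:6}

For Borel SWFs on ergodic streams, the intuition of \citet{ABM} is an identity that needs no continuity.
Under stationarity, the information that the present carries about social welfare is the rate at which rank differences between ordinary continuations vanish.
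The only exception is welfare that is already fixed by the past, and every Borel stationary SWF that is finitely anonymous belongs to it.
The rate depends on the source as well as on the preferences, and it can be zero simply because the source involves no uncertainty.
The theorem is an almost sure statement and does not cover non-measurable SWFs.
At convergent streams, Proposition \ref{P4} shows that a stationary and strongly Paretian SWF can treat all generations alike.

\appendix
\section*{Appendix: A representation of the lexicographic order on $\Z^{\N}$ for use in Proposition \ref{P4}}

The following standard device plays the role of Lemma 1 in \citet{DLR}; compare \citet[Lemma 4]{DL}.
List the non-empty finite sequences of integers as $\tau^1,\tau^2,\ldots$, and let $l_j$ be the length of $\tau^j$.
For $p\in\Z^{\N}$ put
\[
\Phi(p)=\sum_{j=1}^\infty2^{-j}\,\mathbf 1\{p|l_j\ge_{\lex}\tau^j\}.
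\]
Each term is Borel and non-decreasing in the lexicographic order.
Suppose that $p>_{\lex}p'$, with the first difference at position $k$.
Then the term with $\tau^j=p|k$ is positive for $p$ and zero for $p'$.
Hence $\Phi(p)\ge\Phi(p')+2^{-j}$.

\end{document}
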